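# Sparse-Inverse Completion in Phase-Bounded Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum determinant completion of a positive definite partial matrix is singled out by the zeros of its inverse. The same zeros can be imposed on non-Hermitian data, and this paper determines what they do to the matrix phases. On a chordal pattern whose maximal cliques have phases in $[-\theta_j,\theta_j]$, the completion has phases in $[-\Theta,\Theta]$ with $\sin^2\Theta=\sum_j\sin^2\theta_j$, provided this sum is less than one. The bound is optimal for every connected chordal graph and every choice of the angles. On an arbitrary pattern with $n$ vertices, the maximum determinant completion extends holomorphically to all data that have a sectorial completion in a sector of half-angle less than $\arcsin\frac1{n-1}$. This angle and the accompanying phase bound are optimal for even $n$. We also show that sectorial completions with sparse inverse are always unique if and only if the pattern is chordal.

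## 1. Introduction

Let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$ with a loop at every vertex. A *partial matrix* with pattern $\mathcal G$ prescribes the entries $(i,j)$ and $(j,i)$ for each edge $\{i,j\}$, and a *completion* supplies the remaining entries. Completions with a desired property are rarely unique, so a rule for selecting one is needed. The classical rule asks for a *sparse-inverse completion*, that is, a nonsingular completion whose inverse vanishes in all unspecified positions. These are the nonsingular critical points of the determinant on the affine space of completions.

### 1.1. Sparse-inverse completion in the PD cone and beyond

A partial matrix that has a positive definite (PD) completion has exactly one PD sparse-inverse completion, and this completion maximizes the determinant [3, 4, 5]. Thus the rule never forces us out of the PD cone.

The algebraic side of the theory does not need positivity. On banded patterns [4], and more generally on chordal patterns [6, 7], nonsingularity of the specified principal submatrices gives a unique sparse-inverse completion, with an explicit formula for its inverse. For generic symmetric data on an arbitrary pattern, the number of complex symmetric sparse-inverse completions is the maximum likelihood degree [12]. It equals one exactly for chordal graphs [1].

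These results do not locate the numerical range of the completion. The closest result of that kind known to us is qualitative. Kai and Nomura [8] showed that, among homogeneous cones, the analogous inversion map carries the tube domain onto the dual tube domain only for symmetric cones.

### 1.2. Problem formulation in phase-bounded cones

The phase-bounded cone $\mathbf{SS}[\alpha,\beta]$ consists of the matrices whose numerical range lies in the sector between the angles $\alpha$ and $\beta$. Extending the banded case in [13], Zhang, Ringh, and Qiu [14] proved that a chordal partial matrix can be completed in this cone whenever its specified principal submatrices belong to it. They proposed a central phase-bounded completion and asked whether it has a banded inverse.

A $3\times3$ example shows that no phase-bounded completion need have a banded inverse (Example 4.1). We therefore impose the sparse inverse and ask how much phase is lost:

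1. Given phase bounds on the maximal cliques of a chordal graph, how large can the phases of the sparse-inverse completion be?
2. On an arbitrary graph, how narrow must a sector containing some completion be to guarantee a sectorial sparse-inverse completion, and in what sense is that completion unique?

The answer to the first question is that the squared sines of the phase bounds add. Consequently, on a connected chordal graph with $m$ maximal cliques, the critical half-angle in the second question is exactly $\arcsin(1/\sqrt m)$, whatever the sizes and arrangement of the cliques.

On an arbitrary graph the critical half-angle is at least $\arcsin\frac1{n-1}$. For even $n$ this is the exact worst case if real data are to have a real completion, or if the completion is to depend holomorphically on the data. Without either requirement the worst case is still of order $1/n$.

### 1.3. Outline

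Section 2 fixes notation and recalls two known results. Section 3 proves three lemmas on the phases of inverses. Chordal patterns are treated in Section 4 and arbitrary patterns in Section 5. Section 6 concludes, and Appendix A contains the construction behind the optimality of the chordal bound.

## 2. Preliminaries

### 2.1. Nomenclature

We write $A^*$ for the conjugate transpose, and put $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/(2i)$. The spectral norm is $\|A\|$, and the numerical range is $W(A)=\{x^*Ax:\|x\|=1\}$. The principal submatrix on an index set $\mathcal I$ is $A[\mathcal I]$, and $X^\circ$ is a matrix $X$ indexed by $\mathcal I$ padded with zeros to full size. The symbols $\mathbf 1$ and $J$ denote a vector and a matrix of ones.

Let $\mathbb C_{\mathcal G}$ be the space of complex matrices that vanish outside the edges of $\mathcal G$, and let $\Pi$ be the orthogonal projection onto it. We identify a partial matrix $C$ with an element of $\mathbb C_{\mathcal G}$. Its sparse-inverse completions are then the solutions of
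$$\Pi B=C,\qquad B^{-1}\in\mathbb C_{\mathcal G}.$$

Two elementary facts will be used repeatedly. If $P\in\mathbb C_{\mathcal G}$, then $\operatorname{tr}(PA)$ depends only on $\Pi A$. If $P\succeq0$, then $\operatorname{tr}(PA)\in(\operatorname{tr}P)\,W(A)$, since $W(A)$ is convex.

### 2.2. Chordal graphs

A graph is *chordal* if it has no induced cycle of length at least four. The maximal cliques $\mathcal K_1,\dots,\mathcal K_m$ of a chordal graph are the nodes of a *clique tree*, in which the cliques containing any fixed vertex form a subtree [2]. Number them so that each $\mathcal K_j$ with $j\ge2$ has an earlier neighbor in the tree, and put
$$\mathcal V_j=\mathcal K_1\cup\dots\cup\mathcal K_j,\qquad \mathcal S_j=\mathcal K_j\cap\mathcal V_{j-1}.$$
The set $\mathcal V_j$ induces a chordal graph with maximal cliques $\mathcal K_1,\dots,\mathcal K_j$. The *separators* $\mathcal S_j$ are nonmaximal cliques, and they are nonempty when $\mathcal G$ is connected. An empty separator contributes zero to the formulas below.

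**Lemma 2.1** (Johnson and Lundquist [6, 7]). *Let $\mathcal G$ be chordal and let all $C[\mathcal K_j]$ and $C[\mathcal S_j]$ be nonsingular. Then $C$ has exactly one sparse-inverse completion $\hat C$, and*
$$\hat C^{-1}=\sum_{j=1}^m\big(C[\mathcal K_j]^{-1}\big)^\circ-\sum_{j=2}^m\big(C[\mathcal S_j]^{-1}\big)^\circ. \tag{2.1}$$

### 2.3. Proper holomorphic maps

A continuous map is *proper* if preimages of compact sets are compact.

**Lemma 2.2** ([11, Sec. 15.1]). *A proper holomorphic map between connected open subsets of $\mathbb C^N$ is surjective, and its regular values are dense. There is an integer $d$ such that every regular value has exactly $d$ preimages and every critical value has fewer.*

## 3. From positive definite inverses to phase-bounded inverses

We first recall some facts from [13] and [14, Sec. 3]. A matrix $A$ is *sectorial* if $0\notin W(A)$. It then has a decomposition
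$$A=T^*\operatorname{diag}(e^{i\phi_1},\dots,e^{i\phi_n})\,T,\qquad \phi_1\ge\dots\ge\phi_n>\phi_1-\pi, \tag{3.1}$$
with $T$ nonsingular. The $\phi_j$ are its *phases*, and $\phi_1,\phi_n$ are the extreme arguments on $W(A)$. We call $\delta(A)=\phi_1-\phi_n$ the *spread*. Sectorial matrices form an open set on which $\delta$ is continuous. The inverse of $A$ has phases $-\phi_j$, and principal submatrices of $A$ are sectorial with phases in $[\phi_n,\phi_1]$.

For $0<\theta<\pi/2$, let $\mathbf S_\theta$ be the set of sectorial matrices with phases in $[-\theta,\theta]$. These are the nonsingular members of $\mathbf{SS}[-\theta,\theta]$. With $\ell_\theta(A)=\operatorname{Im}(e^{i\theta}A)$, a nonsingular matrix satisfies
$$A\in\mathbf S_\theta\iff \ell_\theta(A)\succeq0\ \text{ and }\ \ell_\theta(A^*)\succeq0. \tag{3.2}$$
These inequalities say that $\pm\operatorname{Im}A\preceq\tan\theta\,\operatorname{Re}A$, so
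$$\|A\|\le(1+\tan\theta)\operatorname{tr}\operatorname{Re}A\qquad(A\in\mathbf S_\theta). \tag{3.3}$$

For $H\succ0$, the Schur complement formula gives $H^{-1}\succeq(H[\mathcal S]^{-1})^\circ$. This is why the negative terms in (2.1) do no harm in the PD case. The phase-bounded version of this inequality loses an explicit factor.

**Lemma 3.1.** *Let $0<\theta<\Theta<\pi/2$ and $A\in\mathbf S_\theta$. For every index set $\mathcal S$,*
$$\ell_\Theta(A^{-1})\succeq\Big(1-\frac{\sin^2\theta}{\sin^2\Theta}\Big)\,\ell_\Theta\big(A[\mathcal S]^{-1}\big)^\circ .$$

*Proof.* Put $H=\ell_\Theta(A)$. By (3.1), $H\succ0$ and
$$H^{-1}=T^{-1}\operatorname{diag}\Big(\frac1{\sin(\Theta+\phi_j)}\Big)T^{-*},\qquad \ell_\Theta(A^{-1})=T^{-1}\operatorname{diag}\big(\sin(\Theta-\phi_j)\big)T^{-*}.$$
Since $\sin(\Theta+\phi)\sin(\Theta-\phi)=\sin^2\Theta-\sin^2\phi$, we obtain
$$(\sin^2\Theta-\sin^2\theta)\,H^{-1}\preceq\ell_\Theta(A^{-1})\preceq\sin^2\Theta\;H^{-1}. \tag{3.4}$$
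Now combine the left inequality for $A$, the inequality $H^{-1}\succeq(H[\mathcal S]^{-1})^\circ$, and the right inequality for $A[\mathcal S]\in\mathbf S_\theta$. ∎

*Remark 3.2.* At $\Theta=\pi/2$, (3.4) becomes the known comparison between $\operatorname{Re}(A^{-1})$ and $(\operatorname{Re}A)^{-1}$; see Lin [9, 10].

To measure the phases of a partial matrix on an arbitrary pattern, define
$$\vartheta(C)=\tfrac12\inf\{\delta(A): A\text{ is a sectorial completion of }C\},$$
with $\vartheta(C)=\infty$ if there is no such completion. The next lemma relates this quantity to the spread of a sparse-inverse completion. Its proof starts from the splitting of a phase-bounded matrix into two positive semidefinite matrices used in [14], applied here to the inverse.

**Lemma 3.3.** *Let $n\ge3$ and let $B$ be a sectorial sparse-inverse completion of $C$. Then*
$$\sin\big(\delta(B)-\vartheta(C)\big)\le(n-1)\sin\vartheta(C). \tag{3.5}$$

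*Proof.* Put $\delta=\delta(B)$ and $\psi=\arg(n-1+e^{i\delta})\in[0,\pi/2)$. Since $0\le\vartheta(C)<\pi/2$, inequality (3.5) is equivalent to $\psi\le\vartheta(C)$. We may assume $\delta>0$. After multiplying $B$ and $C$ by a unimodular scalar, the extreme phases of $B$ are $\pm\delta/2$.

Decompose $B$ as in (3.1), put $\omega=e^{i\delta/2}$, and write $e^{i\phi_j}=a_j\omega+b_j\bar\omega$ with $a_j,b_j\ge0$. Then $(a_1,b_1)=(1,0)$, $(a_n,b_n)=(0,1)$, and
$$B^{-1}=\bar\omega P+\omega Q,\qquad P=T^{-1}\operatorname{diag}(a_j)T^{-*},\quad Q=T^{-1}\operatorname{diag}(b_j)T^{-*}.$$
The matrices $P$ and $Q$ are nonzero and positive semidefinite. They lie in $\mathbb C_{\mathcal G}$ because they are linear combinations of $B^{-1}$ and $B^{-*}$.

Let $p=\sum a_j^2$, $q=\sum b_j^2$, and $r=\sum a_jb_j$. Summing $|a_j\omega+b_j\bar\omega|^2=1$ gives $p+q+2r\cos\delta=n$. For any sectorial completion $A$ of $C$,
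$$z_1:=\operatorname{tr}(PA)=\operatorname{tr}(PB)=p\omega+r\bar\omega,\qquad z_2:=\operatorname{tr}(QA)=\operatorname{tr}(QB)=r\omega+q\bar\omega .$$
Both numbers are positive multiples of points of $W(A)$, so $\arg(z_1\bar z_2)\le\delta(A)$. It remains to prove that $\arg(z_1\bar z_2)\ge2\psi$.

With $D=pq-r^2$, direct expansion gives
$$z_1\bar z_2=nr+De^{i\delta},\qquad (n-1+e^{i\delta})^2=n(n-2)+2(n-1+\cos\delta)e^{i\delta}. \tag{3.6}$$
The Cauchy–Schwarz inequality over the indices $1<j<n$ gives $r^2\le(p-1)(q-1)$, and hence also $2r\le p+q-2$. Therefore $D\ge p+q-1\ge 1$ and
$$D\ge n-1-2r\cos\delta,\qquad n-2\ge2r(1+\cos\delta).$$
It follows that
$$(n-2)D\ge(n-1)(n-2)-2r(n-2)\cos\delta\ge2r(n-1+\cos\delta).$$
Thus $nr/D\le n(n-2)/\big(2(n-1+\cos\delta)\big)$. Since $\arg(s+e^{i\delta})$ decreases in $s\ge0$, comparing the two expressions in (3.6) finishes the proof. ∎

The last lemma replaces strict concavity of $\log\det$. It rests on the addition of phases under Kronecker products [13].

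**Lemma 3.4.** *Two sectorial sparse-inverse completions $B_1,B_2$ of $C$ with $\delta(B_1)+\delta(B_2)<\pi$ are equal.*

*Proof.* The matrix $E=B_1^{-1}-B_2^{-1}$ lies in $\mathbb C_{\mathcal G}$, while $B_1EB_2=B_2-B_1$ is orthogonal to $\mathbb C_{\mathcal G}$. Take $T_1,T_2$ from (3.1) and put $X=T_1ET_2^*$. Then
$$0=\operatorname{tr}(E^*B_1EB_2)=\sum_{j,k}|X_{jk}|^2e^{i(\phi_j(B_1)+\phi_k(B_2))}.$$
The arguments on the right lie in an interval of length less than $\pi$, so $X=0$. ∎

## 4. Phase growth, uniqueness, and chordality

We begin with an example in which the sparse-inverse completion leaves the cone of the data.

**Example 4.1.** Let $\mathcal G$ be a star with $m$ leaves, and let $t=\tan\theta$ with $0<\theta<\pi/2$. On each edge, with the center listed first, prescribe $\left[\begin{smallmatrix}1&t\\-t&1\end{smallmatrix}\right]$, whose phases are $\pm\theta$. Then
$$\hat C=\begin{bmatrix}1&t\mathbf 1^{\mathsf T}\\-t\mathbf 1&(1+t^2)I-t^2J\end{bmatrix},$$
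because the Schur complement of the first entry is diagonal. This matrix is unitarily similar to
$$\begin{bmatrix}1&\sqrt m\,t\\-\sqrt m\,t&1-(m-1)t^2\end{bmatrix}\oplus(1+t^2)I_{m-1}.$$
It is sectorial exactly when $m\sin^2\theta<1$. Its extreme phases are then $\pm\Theta$, where $\tan^2\Theta=mt^2/(1-(m-1)t^2)$, that is, $\sin^2\Theta=m\sin^2\theta$.

For $m=2$ the pattern is tridiagonal after reordering. If $\theta<\pi/4$ and $\theta\le\theta'<\Theta$, then no completion in $\mathbf{SS}[-\theta',\theta']$ has a tridiagonal inverse. In particular, the central completion proposed in [14] does not.

The next two theorems show that every connected chordal graph behaves, in the worst case, exactly like the star.

**Theorem 4.2.** *Let $\mathcal G$ be chordal with maximal cliques $\mathcal K_1,\dots,\mathcal K_m$. Suppose that $C[\mathcal K_j]\in\mathbf S_{\theta_j}$ for all $j$ and that $\sum_j\sin^2\theta_j<1$. Then $\hat C\in\mathbf S_\Theta$, where*
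$$\sin^2\Theta=\sin^2\theta_1+\dots+\sin^2\theta_m. \tag{4.1}$$

*Proof.* We use induction on $m$, the case $m=1$ being trivial. Let $B$ be the sparse-inverse completion of $C[\mathcal V_{m-1}]$. By induction $B\in\mathbf S_{\theta'}$, where $\sin^2\theta'+\sin^2\theta_m=\sin^2\Theta$. Formula (2.1), applied to $B$ and to $\hat C$, gives
$$\hat C^{-1}=(B^{-1})^\circ+\big(C[\mathcal K_m]^{-1}\big)^\circ-\big(C[\mathcal S_m]^{-1}\big)^\circ .$$
Both $B$ and $C[\mathcal K_m]$ have $C[\mathcal S_m]$ as a principal submatrix. Two applications of Lemma 3.1 yield
$$\ell_\Theta(\hat C^{-1})\succeq\Big[\Big(1-\frac{\sin^2\theta'}{\sin^2\Theta}\Big)+\Big(1-\frac{\sin^2\theta_m}{\sin^2\Theta}\Big)-1\Big]\,\ell_\Theta\big(C[\mathcal S_m]^{-1}\big)^\circ=0.$$
The same argument applies to the conjugate transposes. By (3.2), $\hat C^{-1}\in\mathbf S_\Theta$, and hence $\hat C\in\mathbf S_\Theta$. ∎

**Theorem 4.3.** *Let $\mathcal G$ be connected and chordal with $n\ge2$. Let $\theta_1,\dots,\theta_m\in(0,\pi/2)$ and $\sigma=\sum_j\sin^2\theta_j$. Consider the real partial matrices $C$ with $C[\mathcal K_j]\in\mathbf S_{\theta_j}$ for all $j$.*

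1. *If $\sigma<1$, the supremum of $\phi_1(\hat C)$ over these matrices is $\arcsin\sqrt\sigma$.*
2. *If $\sigma>1$, then for one of them the origin is an interior point of $W(\hat C)$.*

*Proof.* See Appendix A. ∎

Define the *critical angle* $\theta^\star(\mathcal G)$ as the largest $\theta\le\pi/2$ such that every $C$ with pattern $\mathcal G$ and $\vartheta(C)<\theta$ has a sectorial sparse-inverse completion.

**Corollary 4.4.** *If $\mathcal G$ is connected and chordal with $m$ maximal cliques, then $\theta^\star(\mathcal G)=\arcsin(1/\sqrt m)$.*

*Proof.* If $\vartheta(C)<\arcsin(1/\sqrt m)$, then a unimodular multiple of $C$ has all its clique submatrices in some $\mathbf S_\theta$ with $m\sin^2\theta<1$. Theorem 4.2 applies to it.

If $m\sin^2\theta>1$, Theorem 4.3 gives a $C$ whose clique submatrices lie in $\mathbf S_\theta$ and whose only sparse-inverse completion is not sectorial. By [14, Sec. 4], a chordal partial matrix whose clique submatrices are sectorial with phases in an open interval of length less than $\pi$ has a sectorial completion with phases in that interval. Hence $\vartheta(C)\le\theta$. ∎

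For example, the band $|i-j|\le w$ with $1\le w<n$ has critical angle $\arcsin(1/\sqrt{n-w})$.

In the PD cone, uniqueness of the sparse-inverse completion holds on every graph. Among sectorial matrices it characterizes chordality. As in [1], circulant matrices on a cycle supply the counterexample. Here both solutions must also be sectorial.

**Theorem 4.5.** *For an undirected graph $\mathcal G$, the following are equivalent:*

1. *$\mathcal G$ is chordal.*
2. *Every partial matrix with pattern $\mathcal G$ has at most one sectorial sparse-inverse completion.*

*Proof.* Principal submatrices of a sectorial matrix are nonsingular, so statement 1 implies statement 2 by Lemma 2.1.

Suppose that $\mathcal G$ has an induced cycle of length $k\ge4$, and let $Z$ be the cyclic shift along it. Put $\lambda=e^{2\pi i/(k(k-2))}$ and $\mu=\lambda^{k-1}$. Then $\mu^k=\lambda^k\ne1$ and $\mu^{k-1}=\lambda$. Consider
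$$B_1=(I-\lambda Z)^{-1}=\frac1{1-\lambda^k}\sum_{j=0}^{k-1}\lambda^jZ^j,\qquad B_2=(I-\mu Z^{-1})^{-1}=\frac1{1-\mu^k}\sum_{j=0}^{k-1}\mu^jZ^{-j}.$$
The coefficients of $I$, $Z$, and $Z^{-1}$ agree, so $B_1$ and $B_2$ agree on the cycle. Their inverses are distinct and supported on the cycle. Since $\lambda Z$ and $\mu Z^{-1}$ are unitary, $\operatorname{Re}B_1=\operatorname{Re}B_2=I/2$. Thus $B_1\oplus I$ and $B_2\oplus I$ violate statement 2. ∎

## 5. Sparse-inverse completions on arbitrary patterns

Formula (2.1) is no longer available, and by Theorem 4.5 we must also choose among several solutions. Lemma 3.3 makes the choice possible. Let $n\ge3$, and for $0\le\theta\le\tau$ define
$$\tau=\arcsin\frac1{n-1},\qquad \delta_\pm(\theta)=\frac\pi2+\theta\pm\arccos\big((n-1)\sin\theta\big).$$
The derivative of the arccosine term is at most $-(n-1)$. Hence $\delta_-$ increases strictly from $0$ to $\pi/2+\tau$, and $\delta_+$ decreases strictly from $\pi$ to $\pi/2+\tau$. When $\vartheta(C)<\tau$, inequality (3.5) says that every sectorial sparse-inverse completion $B$ satisfies
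$$\delta(B)\le\delta_-(\vartheta(C))\qquad\text{or}\qquad\delta(B)\ge\delta_+(\vartheta(C)). \tag{5.1}$$

**Theorem 5.1.** *Let $\mathcal G$ be any graph on $n\ge3$ vertices, and let $\mathcal U=\{C\in\mathbb C_{\mathcal G}:\vartheta(C)<\tau\}$. The following hold for $C\in\mathcal U$.*

1. *There is exactly one sectorial sparse-inverse completion $\hat C$ of spread less than $\pi/2+\tau$. It satisfies*
$$\delta(\hat C)\le\delta_-(\vartheta(C))=\vartheta(C)+\arcsin\big((n-1)\sin\vartheta(C)\big).$$
2. *Every other sectorial sparse-inverse completion has spread at least $\delta_+(\vartheta(C))$.*
3. *The map $C\mapsto\hat C$ is holomorphic on $\mathcal U$. It sends real data to real matrices, and it gives the maximum determinant completion whenever $C$ has a PD completion.*

*Proof.* For $0<\theta\le\tau$, the sectorial matrices of spread less than $2\theta$ form an open set. This set is connected, since it consists of the unimodular multiples of a convex set. Its image under $\Pi$ is $\{C:\vartheta(C)<\theta\}$, which is therefore open and connected. In particular, so is $\mathcal U$.

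Put $\Phi(M)=\Pi(M^{-1})$ and
$$\mathcal D=\{M\in\mathbb C_{\mathcal G}: M\text{ is sectorial},\ \delta(M)<\pi/2+\tau,\ \Phi(M)\in\mathcal U\}.$$
This set is open and contains $I$. We show that $\Phi:\mathcal D\to\mathcal U$ is biholomorphic.

We first prove that $\Phi$ is proper. Let $M_k\in\mathcal D$ and $C_k=\Phi(M_k)\to C\in\mathcal U$. Choose a sectorial completion $A$ of $C$ and an angle $\theta$ with $\delta(A)<2\theta<2\tau$. The matrices $A_k=A+C_k-C$ complete $C_k$. For large $k$ they satisfy $\delta(A_k)<2\theta$ and $\operatorname{dist}(0,W(A_k))\ge c$, for some fixed $c>0$.

By (5.1), $\delta(M_k)\le\delta_-(\theta)=:2\Theta$. Choose unimodular $\omega_k$ with $\omega_kM_k\in\mathbf S_\Theta$. Applying (3.3) to the inverse gives
$$\|M_k^{-1}\|\le(1+\tan\Theta)\,|\operatorname{tr}C_k|.$$
The matrix $P_k=\operatorname{Re}(\omega_kM_k)$ is PD and lies in $\mathbb C_{\mathcal G}$. By (3.1), the eigenvalues of $P_kM_k^{-1}$ have modulus at most one. Hence
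$$c\operatorname{tr}P_k\le|\operatorname{tr}(P_kA_k)|=|\operatorname{tr}(P_kM_k^{-1})|\le n,$$
and (3.3) bounds $\|M_k\|$ as well. Along a subsequence, $\omega_k\to\omega$ and $M_k\to M$ with $M$ nonsingular. Then $\omega M\in\mathbf S_\Theta$ by (3.2), and $\Phi(M)=C$. Thus $M\in\mathcal D$, and $\Phi$ is proper.

The restriction of $\Phi$ to each component of $\mathcal D$ is also proper, and so is onto $\mathcal U$ by Lemma 2.2. On the nonempty open set where $\delta_-(\vartheta(C))<\pi/2$, each $C$ has at most one preimage, by (5.1) and Lemma 3.4. Therefore $\mathcal D$ is connected and $d=1$ in Lemma 2.2. A critical value would then have no preimage, contrary to surjectivity. So $\Phi$ is biholomorphic.

Let $\hat C$ be the inverse of the matrix $\Phi^{-1}(C)$. It depends holomorphically on $C$, and statements 1 and 2 follow from (5.1). If $C$ is real, the entrywise conjugate of $\hat C$ is a solution with the same spread, so it equals $\hat C$. The maximum determinant completion, when it exists, is a solution of spread zero, so it too equals $\hat C$. ∎

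*Remark 5.2.* The proof of existence, uniqueness, holomorphy, and the two spread bounds uses only that $\mathbb C_{\mathcal G}$ is a complex subspace that contains $I$ and is closed under $A\mapsto A^*$. These conclusions therefore hold for every such subspace, for example when the inverse is required to be Toeplitz.

Complete bipartite graphs $K_{p,q}$, taken with all loops, show the limits of Theorem 5.1.

**Theorem 5.3.** *The following statements hold.*

1. *Let $n\ge4$ be even and $0<\theta<\pi/2$. There is a real $C$ with pattern $K_{n/2,n/2}$ and $\vartheta(C)=\theta$ with these properties. If $\theta<\tau$, it has exactly two sectorial sparse-inverse completions, of spreads $\delta_-(\theta)$ and $\delta_+(\theta)$. If $\theta=\tau$, the map of Theorem 5.1 has no holomorphic extension to a neighborhood of $C$. If $\theta>\tau$, it has no real sectorial sparse-inverse completion.*
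2. *There is a constant $c$ such that, for all large $n$, some $C$ with pattern $K_{5,n-5}$ and $\vartheta(C)\le c/n$ has no sectorial sparse-inverse completion.*

*Proof.* Both examples have the following form. On $K_{p,q}$, prescribe the diagonal $(a_1,\dots,a_p,1,\dots,1)$ and the off-diagonal blocks $bJ$ and $b'J$. Put $\kappa=bb'$.

A sectorial completion $B$ with diagonal blocks $B_{11},B_{22}$ has the nonsingular Schur complements $B_{11}-xJ$ and $B_{22}-yJ$, where $x=\kappa\mathbf 1^{\mathsf T}B_{22}^{-1}\mathbf 1$ and $y=\kappa\mathbf 1^{\mathsf T}B_{11}^{-1}\mathbf 1$. Its inverse is sparse exactly when both Schur complements are diagonal. This means that
$$B_{11}=\operatorname{diag}(a_j-x)+xJ,\qquad B_{22}=(1-y)I+yJ, \tag{5.2}$$
where $x\ne a_j$ for all $j$ and, by the definitions of $x$ and $y$,
$$x\big(1+(q-1)y\big)=\kappa q,\qquad y(1+x\xi)=\kappa\xi,\qquad \xi=\sum_{j=1}^p\frac1{a_j-x}. \tag{5.3}$$

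For statement 1, take $p=q=n/2$, $a_j=1$, and $b=-b'=t=\tan\theta$. The completion (5.2) with $y=x$ is
$$B(x)=(1-x)I+\begin{bmatrix}x&t\\-t&x\end{bmatrix}\otimes J.$$
It is normal, with eigenvalues $1-x$ and $X\pm ipt$, where $X=1+(p-1)x$. Letting $x\uparrow1$ gives $\vartheta(C)\le\theta$, and any specified $2\times2$ principal submatrix gives $\vartheta(C)\ge\theta$.

Equations (5.3) become $x(1+(p-1)y)=y(1+(p-1)x)=-pt^2$. They force $y=x$ and
$$X^2-X+p(p-1)t^2=0,\qquad\text{so}\qquad X=\tfrac12\Big(1\pm\sqrt{1-n(n-2)t^2}\Big). \tag{5.4}$$
Both roots have $0<\operatorname{Re}X<1$, so both matrices $B(x)$ have PD Hermitian part and are sectorial. The discriminant vanishes exactly at $\theta=\tau$. For $\theta>\tau$ neither root is real, and as $\theta\uparrow\tau$ the derivative of each root is unbounded.

For $\theta<\tau$, the two distinct spreads are given by $\tan(\delta/2)=pt/X$. By (5.4),
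$$\frac{\sin\delta}{n-1+\cos\delta}=\frac{tX}{X^2+p(p-1)t^2}=\tan\theta .$$
This is equality in (3.5), so the two spreads are $\delta_\pm(\theta)$.

For statement 2, take $p=5$, $q=n-5$, and $b=b'=1$. Let $f$ be the Taylor polynomial of degree five of $h(z)=z^q(z-1)^{1-q}$ at $z=2$, and let $a_1,\dots,a_5$ be its zeros. As $q\to\infty$, $h(2-2\zeta/q)/h(2)\to e^\zeta$ locally uniformly. Hence, for large $q$, the degree of $f$ is exactly five and
$$a_j=2-\frac{2(\zeta_j+o(1))}{q},$$
where the $\zeta_j$ are the zeros of $F(\zeta)=\sum_{k=0}^5\zeta^k/k!$.

The completion (5.2) with $x=3/2$ and $y=2/3$ is the sum of $\operatorname{diag}(a_j-\tfrac32)\oplus\tfrac13I$ and a positive semidefinite matrix of rank one. It is sectorial with phases $O(1/q)$, so $\vartheta(C)=O(1/n)$.

We next show that $F$ has a zero with positive real part. The odd part of $120F$ is $\zeta(\zeta^4+20\zeta^2+120)$, whose only zero on the imaginary axis is $0$. Thus $F$ has no zero on that axis, and $F(\zeta)=F(-\zeta)$ for some $\zeta$ with $\operatorname{Re}\zeta>0$. If all zeros of the real polynomial $F$ lay in the open left half-plane, we would have $|F(\zeta)|>|F(-\zeta)|$ at that point. So a zero with positive real part exists, and it is nonreal because the coefficients of $F$ are positive. For large $q$ we may therefore assume that $a_2=\bar a_1$ and $\operatorname{Re}a_1<2$.

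Suppose that $B$ is a sectorial sparse-inverse completion. Eliminating $y$ from (5.3) gives $q-x=x(x-1)\xi$. Since $\xi=-f'(x)/f(x)$, the number $x$ is a zero of
$$g(z)=z(z-1)f'(z)+(q-z)f(z).$$
The same expression with $h$ in place of $f$ vanishes identically, so $g$ has a zero of order at least five at $2$. Scale $f$ to be monic. Comparing leading coefficients and values at $0$ gives
$$g(z)=4(z-2)^5(z-x_1),\qquad x_1=-\frac{q\,a_1\cdots a_5}{128}\sim-\frac q4,$$
with $x_1$ real. The quadratic form of $B$ at $(1,\mp1,0,\dots,0)^{\mathsf T}$ equals $2(\operatorname{Re}a_1\mp x)$. The upper sign gives a negative number if $x=2$, and the lower sign does so if $x=x_1$. Since $1\in W(B)$, convexity gives $0\in W(B)$, a contradiction. ∎

Theorems 5.1 and 5.3 determine the order of the smallest critical angle.

**Corollary 5.4.** *For all large $n$, the minimum of $\theta^\star(\mathcal G)$ over graphs on $n$ vertices lies between $\arcsin\frac1{n-1}$ and $c/n$.*

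*Remark 5.5.* The second example has $5(n-5)$ maximal cliques, each with phases $O(1/n)$. The sum in (4.1) is therefore $O(1/n)$, yet no sectorial sparse-inverse completion exists. So chordality cannot be dropped from Theorem 4.2, even for data known to have a phase-bounded completion.

## 6. Conclusion

Requiring a sparse inverse costs nothing in the PD cone, but it widens the sector of a phase-bounded completion. On connected chordal patterns the worst case is given exactly by (4.1), and the critical angle is $\arcsin(1/\sqrt m)$. On arbitrary patterns, Theorem 5.1 gives a distinguished completion up to the angle $\arcsin\frac1{n-1}$, with bounds that are attained for even $n$.

Two questions remain open here. When complex completions are allowed and no holomorphic dependence is required, Corollary 5.4 gives the order of the smallest critical angle but not its leading constant. It would also be useful to find a graph parameter that determines the order of $\theta^\star(\mathcal G)$ for an individual nonchordal graph, starting with the cycles.

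## Appendix A. Proof of Theorem 4.3

We attach vectors to the vertices so that, in a limit, all cliques share one direction and each maximal clique has a direction of its own. This reproduces the star of Example 4.1.

Put $d_j=|\mathcal K_j|-1\ge1$, and regard the vertices $1,\dots,n$ as interpolation nodes. For each $j$ we define a real function $c_j$ on the vertices. On $\mathcal K_j$, set $c_j(v)=v^{d_j}$. Deleting $\mathcal K_j$ from the clique tree leaves several branches. The vertex set of each branch meets $\mathcal K_j$ in a separator, which has at most $d_j$ elements, and different branches overlap only inside $\mathcal K_j$. Extend $c_j$ to each branch by polynomial interpolation from that separator. Then, on every maximal clique other than $\mathcal K_j$, the function $c_j$ agrees with a polynomial of degree less than $d_j$.

Let $f_0,\dots,f_{n-1},e_1,\dots,e_m$ be the standard basis of $\mathbb R^{n+m}$, and put $t_j=\tan\theta_j$. For $\varepsilon>0$ define
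$$x_v=\sum_{k=0}^{n-1}\varepsilon^{2k}v^kf_k+\sum_{j=1}^m\varepsilon^{2d_j-1}c_j(v)e_j,\qquad A=I+\sum_{j=1}^mt_j\big(f_0e_j^{\mathsf T}-e_jf_0^{\mathsf T}\big).$$
Set $X=[x_1\ \cdots\ x_n]$ and $C=\Pi(X^{\mathsf T}AX)$.

Let $\mathcal I$ be a clique with $k+1$ vertices, and consider the divided difference of $v\mapsto x_v$ over $\mathcal I$. Such a divided difference annihilates polynomials of degree less than $k$ and sends $v^k$ to $1$. If $d_j>k$, its $e_j$-component is $O(\varepsilon^{2k+1})$. If $d_j\le k$ and $\mathcal I\ne\mathcal K_j$, then $\mathcal I$ lies in another maximal clique, and the $e_j$-component is zero. The divided difference is therefore
$$\varepsilon^{2k}\big(f_k+O(\varepsilon)\big)\ \text{ if }\mathcal I\text{ is not maximal},\qquad \varepsilon^{2k-1}\big(e_j+O(\varepsilon)\big)\ \text{ if }\mathcal I=\mathcal K_j.$$

Let $X_{\mathcal I}$ consist of the columns of $X$ indexed by $\mathcal I$. Take the rescaled divided differences over a chain of subsets of $\mathcal I$ of sizes $1,\dots,k+1$. They form a matrix $Y=X_{\mathcal I}R$ with $R$ real and nonsingular. As $\varepsilon\to0$,
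$$Y\to[f_0\ \cdots\ f_k]\ \text{ if }\mathcal I\text{ is not maximal},\qquad Y\to[f_0\ \cdots\ f_{k-1}\ e_j]\ \text{ if }\mathcal I=\mathcal K_j.$$

The matrix $C[\mathcal I]$ is congruent to $Y^{\mathsf T}AY$. In the first case the latter tends to $I$. In the second it tends, up to a permutation, to $I\oplus\left[\begin{smallmatrix}1&t_j\\-t_j&1\end{smallmatrix}\right]$. Hence $C[\mathcal K_j]$ is sectorial for small $\varepsilon$, and its extreme phases tend to $\pm\theta_j$. Moreover,
$$X\big(C[\mathcal I]^{-1}\big)^\circ X^{\mathsf T}=Y(Y^{\mathsf T}AY)^{-1}Y^{\mathsf T}. \tag{A.1}$$

For real $\rho$, put $y=f_0+i\rho\sum_jt_je_j$ and $z=X^{\mathsf T}y$. We evaluate the quadratic form of (2.1) at $z$, using (A.1). Each separator is nonempty and contributes $1$ in the limit. The clique $\mathcal K_j$ contributes
$$\begin{bmatrix}1\\ i\rho t_j\end{bmatrix}^*\begin{bmatrix}1&t_j\\-t_j&1\end{bmatrix}^{-1}\begin{bmatrix}1\\ i\rho t_j\end{bmatrix}=1+(\rho-i)^2\sin^2\theta_j .$$
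There are $m$ cliques and $m-1$ separators, so
$$z^*\hat C^{-1}z\longrightarrow1+\sigma(\rho-i)^2. \tag{A.2}$$

If $\sigma=\sin^2\Theta<1$ with $0<\Theta<\pi/2$, then $\hat C$ has PD Hermitian part for small $\varepsilon$, by Theorem 4.2. For $\rho=\cot\Theta$, the limit in (A.2) is $1+e^{-2i\Theta}$, whose argument is $-\Theta$. Hence $\liminf_{\varepsilon\to0}\phi_1(\hat C)\ge\Theta$.

If $\sigma>1$, the choices $\rho=0,\pm1$ give the limits $1-\sigma$ and $1\mp2i\sigma$. The origin is interior to the triangle with these vertices. For small $\varepsilon$, no closed half-plane bounded by a line through the origin contains $W(\hat C^{-1})$. The same is true of $W(\hat C)$, since $\hat C^{-1}$ is congruent to $\hat C^*$. By convexity, the origin is interior to $W(\hat C)$.

Finally, run the construction with angles $\theta_j'<\theta_j$ arbitrarily close to $\theta_j$. For small $\varepsilon$ it gives $C[\mathcal K_j]\in\mathbf S_{\theta_j}$ for all $j$, and both statements follow. ∎
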